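# Necessary and sufficient conditions for the uniform convergence of multivariate variable kernel estimates

Claude

*Autonomous unpublished manuscript*

*Key words and phrases*: Density estimation, variable kernel estimate, nearest neighbours, uniform consistency, data-based smoothing.
*AMS* 2020 *subject classifications*: Primary 62G07; secondary 60F15, 62G20.

## ABSTRACT

Let $f_n$ be the variable kernel estimate of a density $f$ on $\mathbb R^d$ in which each of $n$ independent observations has a bandwidth equal to $\alpha$ times the distance to its $k$th nearest neighbour. The kernel is any bounded, almost everywhere continuous density with an integrable radial majorant. For arbitrary deterministic sequences $k$ and $\alpha$, we prove that $\sup_x|f_n(x)-f(x)|\to0$ in probability for every uniformly continuous $f$ if and only if

$$\limsup\frac kn<1,\qquad \frac{\alpha^dk}{n}\to0,\qquad \frac{n^{1/k}-1}{\alpha^d}\to0 .$$

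Almost sure and complete convergence are characterized too. In particular, $k=2$ permits almost sure convergence, whereas $k=1$ does not permit convergence in probability for all such $f$. Sufficiency comes from an inequality that is uniform in $k$ and $\alpha$, and so covers data-based parameters. For continuous radial kernels, with $\alpha$ fixed, $k\to\infty$ and $k/n\to0$, the condition on the kernel is also necessary.

## RÉSUMÉ

Nous étudions l'estimateur à noyau variable dont la fenêtre, en chaque observation, vaut $\alpha$ fois la distance au $k$-ième plus proche voisin. Le noyau est une densité bornée, presque partout continue, à majorante radiale intégrable. Nous caractérisons les suites déterministes $k$ et $\alpha$ qui assurent la convergence uniforme, en probabilité, presque sûre ou complète, pour toute densité uniformément continue. Une inégalité uniforme en $k$ et $\alpha$ permet de choisir ces paramètres à partir des données. Pour les noyaux radiaux continus, avec $\alpha$ fixe, $k\to\infty$ et $k/n\to0$, la condition sur le noyau est nécessaire.

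## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent random vectors with density $f$ on $\mathbb R^d$. To smooth locally and still obtain a density, Breiman, Meisel, and Purcell (1977) proposed the *variable kernel estimate*

$$f_n(x)=\frac1n\sum_{i=1}^n\frac1{(\alpha H_{ni})^d}\,K\left(\frac{X_i-x}{\alpha H_{ni}}\right).\tag{1}$$

Here $K$ is a density, $\alpha>0$, $1\le k<n$, and $H_{ni}$ is the $k$th smallest of the distances $\|X_j-X_i\|$, $j\le n$, $j\ne i$. We ask for which $k$ and $\alpha$ the error

$$\Delta_n=\Delta_n(k,\alpha)=\sup_x|f_n(x)-f(x)|$$

tends to zero. For the ordinary kernel estimate, the corresponding question goes back to Schuster (1969) and Bertrand-Retali (1978).

The closest result is that of Devroye and Penrod (1986). They take $\alpha=1$ and a bounded, radially nonincreasing kernel supported by the unit ball. If $f$ is uniformly continuous, $k/n\to0$ and $k/\log n\to\infty$, they obtain for each $\epsilon>0$ a $\delta>0$ such that $P(\Delta_n>\epsilon)\le e^{-\delta k}$ for large $n$. Their theorems exclude the normal kernel and data-based $k$, and have no converse. Sufficient conditions for $L_1$ consistency are in Devroye (1985).

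On the line, Schäfer (1985) and Weißbach (2006) prove uniform consistency of related density and hazard estimates. Nolan and Marron (1989) give a general method for random and location-dependent smoothing parameters. Einmahl and Mason (2005) treat the ordinary kernel estimate uniformly in its bandwidth. Giné and Sang (2010) find uniform rates for square-root-law bandwidths, away from regions of low density. Cheng and Wu (2022) bound the relative error of nearest neighbour bandwidths for positive smooth densities on compact manifolds, with $k/\log n\to\infty$. We know of no earlier characterization of the uniform consistency of (1), and of no such consistency result for bounded $k$.

The argument of Devroye and Penrod starts from the uniform consistency of the nearest neighbour density estimate, which is not available for small $k$. We show that the individual bandwidths need not be accurate at all. What must be controlled is the height of the peaks produced by tight clusters of $k+1$ points. Our condition on the kernel is

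$$K\text{ is a bounded, almost everywhere continuous density, and }\int\sup_{\|u\|\ge\|x\|}K(u)\,dx<\infty.\tag{2}$$

THEOREM 1. *Let $K$ satisfy* (2), *let $f$ be uniformly continuous, and let $\epsilon>0$, $0<\theta<1$. There is a $\delta>0$, depending only on $K,f,\epsilon,\theta$, with the following property. For all integers $N\ge2$ and all $q\in(0,1)$, with probability at least $1-q$, we have $\Delta_n(k,\alpha)\le\epsilon$ simultaneously for all $n,k,\alpha$ with*

$$N\le n\le2N,\qquad 1\le k\le\theta n,\qquad \frac{(N/q)^{1/k}-1}{\delta}\le\alpha^d\le\frac{\delta n}k.\tag{3}$$

*In particular, whenever $k\le\theta n$ and $\alpha^dk\le\delta n$,*

$$P(\Delta_n>\epsilon)\le n(1+\delta\alpha^d)^{-k}.\tag{4}$$

REMARK 1. For $\alpha=1$ and $k/\log n\to\infty$, the bound (4) is eventually below $e^{-\delta'k}$ for some $\delta'>0$. Thus it contains both theorems of Devroye and Penrod.

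The next theorem shows that (4) has the right form. Let $k=k_n$ and $\alpha=\alpha_n$ be arbitrary deterministic sequences, put

$$q_n(\delta)=n(1+\delta\alpha^d)^{-k},$$

and consider the conditions

$$\limsup_{n\to\infty}\frac kn<1,\qquad\lim_{n\to\infty}\frac{\alpha^dk}n=0.\tag{5}$$

THEOREM 2. *Let $K$ satisfy* (2).

(A) *If* (5) *fails, there is a uniformly continuous $f$ for which $\Delta_n$ does not tend to $0$ in probability.*

(B) *Assume* (5), *and let $f$ be any density. Then $\Delta_n\to0$ in probability, almost surely, or completely if and only if $f$ is uniformly continuous and, respectively,*

$$q_n(\delta)\to0\quad\text{for all }\delta>0,\tag{6}$$

$$\sum_j\ \max_{2^j\le n<2^{j+1}}q_n(\delta)<\infty\quad\text{for all }\delta>0,\tag{7}$$

$$\sum_nq_n(\delta)<\infty\quad\text{for all }\delta>0.\tag{8}$$

*Condition* (6) *is equivalent to $(n^{1/k}-1)/\alpha^d\to0$.*

(C) *Assume* (5), *and let $f$ be uniformly continuous. For every $\delta>0$ there is an $\epsilon>0$ such that $P(\Delta_n>\epsilon)\ge\epsilon\min(1,q_n(\delta))$ for all large $n$.*

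REMARK 2. If $\alpha$ is bounded, each of (6)–(8) reduces to $\alpha^dk/\log n\to\infty$. Hence, for $\alpha=1$, the conditions of Devroye and Penrod are necessary for consistency at all uniformly continuous $f$, even in probability.

REMARK 3. For fixed $k$ the three modes differ. Condition (6) becomes $\alpha^d/n^{1/k}\to\infty$, and (8) becomes $\sum n\alpha^{-dk}<\infty$. For nondecreasing $\alpha$, (7) becomes $\sum\alpha^{-dk}<\infty$. Under (5), and for uniformly continuous $f$, the choice $k=1$ therefore always fails. For $k=2$, the choice $\alpha^d=\sqrt{n\log n}$ gives convergence in probability only, $\alpha^d=n^{2/3}$ gives almost sure convergence, and complete convergence is impossible. For $k=3$ and $\alpha^d=n^{3/4}$, the convergence is complete.

REMARK 4. Under the hypotheses of Theorem 1, let $k$ and $\alpha$ be functions of the data. If (5) and $\{(n\log^2n)^{1/k}-1\}/\alpha^d\to0$ hold almost surely, then $\Delta_n\to0$ almost surely. To see this, take $N=2^j$ and $q=1/\log^2N$, and apply the Borel–Cantelli lemma. For $\alpha=1$ it suffices that $k/n\to0$ and $k/\log n\to\infty$ almost surely.

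Finally, (2) cannot be weakened among continuous radial kernels.

THEOREM 3. *Let $K(x)=L(\|x\|)$ be a continuous density that violates* (2). *Let $\alpha$ be fixed, and let $k$ be a deterministic sequence with $k\to\infty$ and $k/n\to0$. Then there is a uniformly continuous $f$ such that $\Delta_n\to\infty$ in probability along a subsequence.*

The failure is caused by observations many bandwidths away from $x$. It is related to the nonlocality that Terrell and Scott (1992) found for the square-root law.

## 2. PROOFS

Unless stated otherwise, $f$ is uniformly continuous. It then vanishes at infinity, and $M=\sup f<\infty$. We write $\mu$ for the law of $X_1$, $\mu_n$ for the empirical measure, $B(x,r)$ for a closed ball, $|\cdot|$ for volume, and $v=|B(0,1)|$. Cubes are half-open, with sides parallel to the axes. Put

$$h=(k/n)^{1/d},\qquad H_i=H_{ni},\qquad K_b(u)=b^{-d}K(u/b).$$

Let $H(x)$ be the distance from $x$ to the $(k+1)$st nearest of $X_1,\ldots,X_n$. Then $H(X_i)=H_i$ and $|H(x)-H(y)|\le\|x-y\|$. The vector $Z$ has density $K$ and is independent of the data. Positive constants $c,C$ may change from line to line, and never depend on $n,k,\alpha$ or $x$. For a set $\Gamma$ of radii, define

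$$g_\alpha(x;\Gamma)=\frac1n\sum_{i:H_i\in\Gamma}(\alpha H_i)^{-d}I_{\|X_i-x\|\le\alpha H_i}.$$

The first lemma replaces the cone lemma of Devroye and Penrod.

LEMMA 1. *A ball of radius $R$ contains at most $Ck(1+R/r)^d$ points $X_i$ with $H_i\ge r$. For all $\lambda>0$,*

$$g_\alpha(x;[\lambda h,\infty))\le C(1+1/\alpha)^d\lambda^{-d}.$$

*The constants depend only on $d$.*

*Proof.* Cover the ball by $C(1+R/r)^d$ sets of diameter less than $r$. If one of these sets contains a point with $H_i\ge r$, it contains at most $k$ points. This proves the first claim, which gives $g_\alpha(x;[r,2r))\le Ck(1+2\alpha)^d/(n\alpha^dr^d)$. Sum over $r=2^j\lambda h$, $j\ge0$. Q.E.D.

Fix $\theta\in(0,1)$, and consider parameters $N\ge2$, $k\ge1$ and $a>0$. We say that a statement holds *typically* if, outside an event of probability at most

$$CN(1+ca)^{-k}+CN^Ce^{-cak},\tag{9}$$

it holds for all $n\in[N,2N]$ with $k\le\theta n$, all $\alpha$ with $\alpha^d\ge a$, and all $x$. Here $c,C$ do not depend on $N,k,a$. Finitely many typical statements typically hold together.

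LEMMA 2. *For each $\gamma>0$, typically $|\mu_n(Q)-\mu(Q)|\le\gamma|Q|$ for all cubes $Q$ with $|Q|\ge\gamma ak/n$.*

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). They imply that, with probability at least $1-8(2n+1)^{2d}e^{-u}$, every cube satisfies

$$|\mu_n(Q)-\mu(Q)|^2\le4\max\{\mu(Q),\mu_n(Q)\}\,u/n.$$

Take $u=cak$. For the cubes in the statement, $\xi=|\mu_n(Q)-\mu(Q)|/|Q|$ then satisfies $\xi^2\le4c(M+\xi)/\gamma$. So $\xi\le\gamma$ if $c$ is small. Sum the exceptional probabilities over $n$. Q.E.D.

LEMMA 3. *For each $\epsilon>0$ there is a $\lambda>0$ such that typically $g_\alpha(x;(0,h/\lambda])\le\epsilon$ and, if $a\le1$, also $H(x)\ge h/(2\lambda)$.*

*Proof.* An *$r$-cluster* consists of $k+1$ of the points $X_1,\ldots,X_{2N}$, all within distance $r$ of one of them, called the centre. Let $W(r)$ be the largest number of disjoint $r$-clusters whose centres are within $a^{1/d}r$ of each other. Put $s=Nr^d/k$.

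Cover $B(x,\alpha r)$ by $C\alpha^d/a$ sets of diameter at most $a^{1/d}r$. In one such set, consider the points with $r/2<H_i\le r$, and select a maximal family with mutual distances greater than $2r$. Its members are centres of disjoint $r$-clusters, so there are at most $W(r)$ of them. By maximality and Lemma 1, the set contains at most $CkW(r)$ of the points considered. Hence

$$g_\alpha(x;(r/2,r])\le\frac{CW(r)}{as}.\tag{10}$$

Next, there is a constant $A\ge1$, depending only on $d$ and $M$, such that

$$P(W(r)>m)\le2N(As)^k\left(\frac{as(As)^k}{m}\right)^m,\qquad m=0,1,\ldots,\tag{11}$$

where the last factor is $1$ for $m=0$. This is a union bound over disjoint sets of indices. There are $2N$ choices for the first centre. Each further centre contributes a factor $2NMvar^d=2Mvask$. The other $k$ members of each cluster contribute $\binom{2N}k(Mvr^d)^k\le(2eMvs)^k$. The $m$ further clusters are unordered, so we divide by $m!\ge(m/e)^m$. Using $k\le2^k$ gives (11).

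Let $\sigma>0$ be small, with $A\sqrt\sigma\le1/e$. Put $s_j=\sigma2^{-jd}$, and let $r_j$ be the corresponding radii. Let $J$ be the first $j\ge0$ with $as_j\le1/\sigma$. Consider the event

$$W(r_J)=0,\qquad W(r_j)\le m_j:=\left\lceil as_j^{3/2}+\sqrt{as_j}\right\rceil\quad(0\le j<J).\tag{12}$$

On this event no $H_i$ is at most $r_J$, and (10) yields

$$g_\alpha(x;(0,r_0])\le C\sum_{j<J}\left(s_j^{1/2}+2(as_j)^{-1/2}\right)\le C\sqrt\sigma,$$

with $C$ independent of $\sigma$. This is at most $\epsilon$ for small $\sigma$. If $a\le1$, then $J=0$, so no ball of radius $r_0/2$ contains $k+1$ points. As $r_0\ge\sigma^{1/d}h$, both assertions hold on (12) with $\lambda=\sigma^{-1/d}$.

It remains to bound the probability that (12) fails. With $c=\sigma/(2A)$ we have $1/(As_J)\ge\max(2,\sigma a/A)\ge1+ca$. Thus $P(W(r_J)>0)\le2N(1+ca)^{-k}$.

Suppose that $J>0$. Then $a>\sigma^{-2}$, so $a/A\ge1+ca$. Since $(As_j)^k\le s_j^{1/2}e^{-k}$, (11) gives

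$$\sum_{j<J}P(W(r_j)>m_j)\le2N\left(\frac Aa\right)^k\sum_{j<J}\left(as_je^{-\sqrt{as_j}}\right)^k\le2N(1+ca)^{-k}.$$

The last step holds for small $\sigma$, because the $as_j$, $j<J$, form a geometric progression with ratio $2^{-d}$ and all exceed $1/\sigma$. Q.E.D.

Call $G$ a *test kernel* if it is a Lipschitz density vanishing outside $B(0,1)$. Given $\lambda\ge2$, fix a Lipschitz function $w$ with values in $[0,1]$ that equals $1$ on $[2/\lambda,\lambda/2]$ and $0$ outside $(1/\lambda,\lambda)$. Define

$$T(x)=\frac1n\sum_{i=1}^nw(H_i/h)\,G_{\alpha H_i}(X_i-x),\qquad A_0=2^d(1/v+vM^2).$$

To treat all $k$ at once, we average over neighbouring ranks. This stabilizing device is familiar from the distance to a measure of Chazal, Cohen-Steiner, and Mérigot (2011).

LEMMA 4. *Given a test kernel $G$, $\lambda\ge2$ and $\eta,\zeta>0$, there is a $c>0$ such that*

$$P\left(|T(x)-f(x)|>A_0\lambda^{-d}+\zeta\right)\le6e^{-c\alpha^dk}$$

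*whenever $\alpha\ge\eta$, $\alpha h\le c$ and $f(x)\ge\zeta$.*

*Proof.* Let $\gamma\in(0,1)$, to be chosen at the end. Constants $C$ do not depend on $\gamma$. Put $B=B(x,\lambda\alpha h)$ and $B'=B(x,\lambda(\alpha+1)h)$, so that $\mu(B')\le C(\alpha h)^d$. If $c$ is small, then $k\le n/4$ and $|f(y)/f(x)-1|\le\gamma$ on $B'$.

Let $\tau(r)$ be the point of $[\lambda^{-d},\lambda^d]$ nearest to $(r/h)^d$, and set

$$\phi(y,r)=w(r/h)G_{\alpha r}(y-x),\qquad\chi(y,r)=C(\alpha h)^{-d}I_{y\in B}\,\tau(r).$$

For a suitable $C$,

$$0\le\phi\le\chi,\qquad|\phi(y,r)-\phi(y,r')|\le|\chi(y,r)-\chi(y,r')|.\tag{13}$$

We first find $ET(x)$. Let $H_i^{(j)}$ be the $j$th neighbour distance of $X_i$. The variables $U_j=\mu(B(X_1,H_1^{(j)}))$ are distributed as the order statistics of $n-1$ uniform variables, and are independent of $X_1$. Put $R_j=\{U_j/(vf(x))\}^{1/d}$. By considering the cases $H_1^{(j)}\le\lambda h$ and $H_1^{(j)}>\lambda h$, we find

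$$|\tau(H_1^{(j)})-\tau(R_j)|\le\gamma\lambda^d\qquad\text{when }X_1\in B.\tag{14}$$

Thus $ET(x)$ is within $C\gamma$ of $E\phi(X_1,R_k)$, and hence within $C\gamma$ of $f(x)Ew(R_k/h)$. Markov's inequality gives $P(U_k>u)\le k/(nu)$ and $P(U_k<u)\le nu/k$. Consequently $f(x)P(R_k/h\notin[2/\lambda,\lambda/2])\le A_0\lambda^{-d}$, and

$$|ET(x)-f(x)|\le A_0\lambda^{-d}+C\gamma.\tag{15}$$

Now let $\ell=\lfloor\gamma k\rfloor$, which may be zero. For $\psi=\phi$ or $\chi$, put

$$S_\pm(\psi)=\frac1{n(\ell+1)}\sum_{i=1}^n\sum_{j=0}^{\ell}\psi\left(X_i,H_i^{(k\pm j)}\right).$$

By (13) and the monotonicity of $\chi(y,\cdot)$,

$$|T(x)-S_+(\phi)|\le V:=S_+(\chi)-S_-(\chi).\tag{16}$$

Since $E(U_{j+\ell}-U_j)=\ell/n$, (14) gives $EV\le C\{\gamma+\ell/(v\zeta k)\}\le C\gamma$.

Let $S$ be one of the three sums in (16). Let $S^{(i)}$ be the same sum computed without $X_i$, with the same normalization. When $X_i$ is inserted, the $j$th neighbour distance of another point $y$ stays between its old $(j-1)$st and $j$th neighbour distances, the zeroth being $0$. By (13) and telescoping, the $\ell+1$ terms belonging to $y$ change by at most $\sup\chi$ in total.

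These terms do not change at all unless $y\in B$, $\|y-X_i\|\le\lambda h$, and the old $2k$th neighbour distance of $y$ is at least $h/\lambda$. By Lemma 1, at most $Ck$ points qualify. Adding the terms of $X_i$ itself, and using $\ell+1\ge\gamma k$, we get

$$|S-S^{(i)}|\le b\,I_{X_i\in B'},\qquad b=\frac{C}{\gamma\alpha^dk}.$$

As $S^{(i)}$ does not involve $X_i$, the differences of the martingale $E(S\mid X_1,\ldots,X_i)$ are bounded by $2b$. Their conditional variances sum to at most $nb^2\mu(B')\le C/(\gamma^2\alpha^dk)$.

Freedman's (1975) inequality bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2s^2+2b't)\}$, when the differences are bounded by $b'$ and the conditional variances sum to at most $s^2$. Therefore $P(|S-ES|>\gamma)\le2e^{-c\alpha^dk}$. Outside the three exceptional events, (16) yields $|T(x)-ET(x)|\le2EV+3\gamma\le C\gamma$. Combine this with (15), and take $\gamma$ small. Q.E.D.

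For the lower bounds we plant extra points in a small cube. The cost of doing so is measured by the second moment of a mixture likelihood ratio, a standard method in detection problems (see Ingster and Suslina 2003).

LEMMA 5. *Assume* (2) *and* (5). *Let $\delta>0$ and $p_n=\min(1,q_n(\delta))$. There is an $\epsilon\in(0,1)$ such that, for all large $n$, some nonnegative function $Y_n$ of $(X_i:n/2<i\le n)$ satisfies*

$$EY_n=1,\qquad\operatorname{Var}Y_n\le\frac1{\epsilon p_n},\qquad E\left(Y_nI_{\Delta_n>\epsilon}\right)\ge\frac12.\tag{17}$$

*Proof.* It suffices to show that every subsequence has a further subsequence along which (17) can be met with some fixed $\epsilon$. Indeed, (17) becomes weaker as $\epsilon$ decreases, and if the lemma were false we could choose $n_j\uparrow\infty$ for which it cannot be met with $\epsilon=1/j$. We may therefore assume that $\alpha\to\alpha_0\in[0,\infty]$. Write $a=\alpha^d$, and take $\theta<1$ with $k\le\theta n$ for large $n$.

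Fix a cube $D$ on which $f\ge f_0>0$. We shall choose $r\to0$ and $m=o(n)$. Place at least $c/r^d$ disjoint cubes $Q_j$ of side $r$ in $D$. The *planted law* is defined as follows. Choose $j$ uniformly, choose a set $\mathcal I$ of $m$ indices uniformly from $(n/2,n]$, and draw the $X_i$, $i\in\mathcal I$, from $\mu(\cdot\mid Q_j)$. The other points keep the law $\mu$, and all points are independent given $j$ and $\mathcal I$.

Let $Y_n$ be the density of this law with respect to $P$. It is the average over $j$ of $Y_{nj}$, where $Y_{nj}$ is the average over $\mathcal I$ of $\prod_{i\in\mathcal I}\{I_{X_i\in Q_j}/\mu(Q_j)\}$. For $j\ne j'$, disjointness gives $EY_{nj}Y_{nj'}\le1$. With $\mathcal I'$ an independent copy of $\mathcal I$,

$$EY_{nj}^2=E\,\mu(Q_j)^{-\#(\mathcal I\cap\mathcal I')}\le\sum_{l=0}^m\binom ml\left(\frac{2m}{n\mu(Q_j)}\right)^l.$$

Hence

$$\operatorname{Var}Y_n\le Cr^d\left(1+\frac{2m}{f_0nr^d}\right)^m.\tag{18}$$

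In each of two cases we show that (18) is at most $C/p_n$, and that for some $\epsilon>0$ the planted probability of $\{\Delta_n>\epsilon\}$ tends to one. For the second claim we condition on an arbitrary sequence of chosen cubes $z_n+r[0,1)^d$, and find an $\epsilon$ that does not depend on this sequence.

*Case 1: $\alpha_0=\infty$.* Take $m=k+1$ and $r^d=8m/(\delta f_0an)$. For large $n$, (18) is at most

$$\frac{Ck}{an}\left(1+\frac{\delta a}4\right)^{k+1}\le\frac{C2^k}n\left(1+\frac{\delta a}4\right)^k\le\frac C{q_n(\delta)}.$$

Every planted point has $H_i\le r\sqrt d$. So the planted terms of (1) put mass at least $m/(2n)$ in the ball $B=B(z_n,C\alpha r)$, for a suitable $C$. The volume of $B$ is a constant multiple of $m/n$. Thus the average of their sum over $B$ is at least $4\epsilon$, for a constant $\epsilon>0$. For large $n$, $f\ge f_0/2$ on $B$.

Since $K$ is locally Riemann integrable, for each $\gamma\in(0,1)$ there are a test kernel $G$ and an $R\ge1$ with $K\ge(1-\gamma)G_R$. Form $T$ from the $n-m$ unplanted points alone, with multiplier $R\alpha$. By Lemma 4, with suitable $\gamma,\lambda,\zeta$,

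$$\sup_{x\in B}P\{(1-\gamma)T(x)<f(x)-\epsilon\}\to0.$$

As $T\ge0$ and $f\le M$, Fubini's theorem and Markov's inequality show that the average of $(1-\gamma)T-f$ over $B$ is at least $-2\epsilon$ with probability tending to one.

Inserting the planted points can alter the bandwidth of a nonzero term of $T$ only if its point lies within $Ch$ of $z_n$. By Lemma 1 there are at most $Ck$ such terms, and each is at most $C/(ak)$. The unplanted terms of (1) therefore sum to at least $(1-m/n)(1-\gamma)T-C/a$. So the average of $f_n-f$ over $B$ exceeds $\epsilon$ with probability tending to one.

*Case 2: $\alpha_0<\infty$.* Now $(1+\delta a)^k\ge e^{c_1ak}$ for some $c_1\in(0,1]$. Choose $\eta>0$ with $3\eta^2/f_0\le c_1$, and take

$$t=\max(ak,\log n),\qquad r^d=t/n,\qquad m=\lfloor\eta t\rfloor.$$

Then (18) is at most $C(t/n)e^{2\eta^2t/f_0}\le Ce^{c_1t}/n\le C/p_n$.

By passing to subsequences, assume that $ak/t\to\kappa\in[0,1]$ and $z_n\to z$. Let $\nu_n$ put mass $1/t$ at each point $(X_i-z_n)/r$. By Chebyshev's inequality, $\nu_n$ converges vaguely in probability to the measure $\nu$ with density $f(z)+\eta I_{y\in[0,1]^d}$. The functions $\rho_n(y)=\alpha H(z_n+ry)/r$ are Lipschitz with constant $\alpha$. We claim that, along a subsequence, they converge in law, locally uniformly, to a function $\rho$ such that

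$$\rho\le\rho_0\le\Lambda\ \text{ everywhere},\qquad\rho=\rho_0\ \text{ outside }B(0,\Lambda).\tag{19}$$

Here $\rho_0$ is a possibly random number, and $\Lambda$ is a constant that does not depend on $(z_n)$.

Suppose first that $\alpha_0>0$. Then $(k+1)/t\to\kappa/\alpha_0^d$. As $\nu$ has a positive density, $\rho_n(y)/\alpha$ tends in probability to the radius of the ball about $y$ of $\nu$-measure $\kappa/\alpha_0^d$. So (19) holds with $\rho_0^d=\kappa/(vf(z))\le1/(vf_0)$.

Suppose next that $\alpha_0=0$. Choose $R$ such that $\mu(B(y,R))\ge(1+\theta)/2$ for all $y\in D$. We have $\mu(B(y,s))\ge cs^d$ for $y\in D$ and $s\le R$. Hence, with $k'=\max(k,\log n)$ and a large constant $\Lambda$,

$$\mu\left(B(z_n,\Lambda(k'/n)^{1/d})\right)\ge\frac{1+\theta}{2\theta}\,\frac{k'}n$$

for large $n$. By Chebyshev's inequality, this ball contains more than $k$ points with probability tending to one. As $ak'\le t$ eventually, $P(\rho_n(0)\le\Lambda)\to1$. Thus $(\rho_n)$ is tight, and its limits are constant functions. This proves (19).

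Choose an open ball $B\supset B(0,\Lambda)$ so large that $\pi(y,b):=P(y-bZ\in B)\ge1/2$ for $y\in[0,1]^d$ and $0\le b\le\Lambda$. The function $\pi$ is lower semicontinuous, and $\int\pi(y,b)\,dy=|B|$ for every $b\ge0$. For $y\in B$, convexity shows that $\pi(y,b)$ is nonincreasing in $b$. By (19), therefore, $\pi(y,\rho(y))\ge\pi(y,\rho_0)$ for all $y$.

Use Skorokhod's representation to make the convergence of $(\nu_n,\rho_n)$ almost sure. Then

$$\liminf r^{-d}\int_{z_n+rB}f_n=\liminf\int\pi(y,\rho_n(y))\,\nu_n(dy)\ge\int\pi(y,\rho(y))\,\nu(dy)\ge f(z)|B|+\frac\eta2.$$

On the other hand, $r^{-d}\int_{z_n+rB}f\to f(z)|B|$. So $\Delta_n>\eta/(3|B|)$ with planted probability tending to one. Q.E.D.

*Proof of Theorem 1.* We first establish the following statement:

$$\text{for each }\epsilon>0\text{ there is a }c>0\text{ such that typically }\Delta_n\le\epsilon\text{ whenever }\alpha h\le c.\tag{20}$$

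Parts 1 and 2 prove (20) for a test kernel $G$, and Part 3 extends it to $K$.

*Part 1.* Let $\alpha\le\eta$, where $1/\eta\ge4$ is an integer to be chosen. Then $a\le1$. Put $b=\alpha H(x)$. By Lemma 3, typically $b^d\ge cak/n$. The Lipschitz property of $H$ shows that $\|X_i-x\|\le\alpha H_i$ implies $X_i\in B(x,2b)$, and that this in turn implies $|H_i/H(x)-1|\le2\eta$.

Divide $x+[-3b,3b)^d$ into cubes of side $\eta b$. If $X_i$ and $y$ lie in the same small cube, then

$$|G_{\alpha H_i}(X_i-x)-G_b(y-x)|\le C\eta b^{-d}.$$

By Lemma 2, typically $|\mu_n(Q)-\mu(Q)|\le\eta|Q|$ for all these cubes. Summing over them gives

$$\left|f_n(x)-\int G_b(y-x)f(y)\,dy\right|\le C\eta,\tag{21}$$

with $C$ independent of $\eta$.

Choose $b_0>0$ such that $|f(y)-f(x)|\le\epsilon$ whenever $\|y-x\|\le b_0$. Choose $R$ such that $\mu(B(0,R))>\theta$ and $f\le\epsilon$ outside $B(0,R)$. The event $\mu_n(B(0,R))\le\theta$ has probability at most $e^{-cn}\le e^{-cak}$. Outside it, $H(x)\le\|x\|+R$ for all $x$. If $b>b_0$, every $y\in B(x,b)$ then satisfies

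$$\|y\|\ge(1-\alpha)H(x)-R\ge\frac{3b_0}{4\eta}-R>R,$$

provided that $\eta$ is small. So, whatever the value of $b$, the integral in (21) is within $\epsilon$ of $f(x)$. We can thus fix $\eta$ such that typically $\Delta_n\le2\epsilon$ for $\alpha\le\eta$.

*Part 2.* Let $\alpha\ge\eta$ and $\alpha h\le c$. By Lemmas 1 and 3, we can fix $\lambda$ so large that $A_0\lambda^{-d}\le\epsilon$ and, typically,

$$0\le f_n(x)-T(x)\le(\sup G)\left\{g_\alpha(x;(0,2h/\lambda])+g_\alpha(x;[\lambda h/2,\infty))\right\}\le\epsilon.$$

Let $0<\zeta\le\epsilon$, and suppose that $f(x)<\zeta$. If $c$ is small, $f\le2\zeta$ on the cube $Q$ with centre $x$ and side $3\lambda\alpha h$. By Lemma 2, typically $T(x)\le C\mu_n(Q)/|Q|\le3C\zeta$, with $C$ independent of $\zeta$. Fix $\zeta$ so that this is at most $\epsilon$.

The remaining pairs $(x,\alpha)$ form the compact set $\{f\ge\zeta\}\times[\max(\eta,a^{1/d}),c/h]$. For $\alpha\ge\eta$, $T$ is Lipschitz in $(x,\alpha)$ with constant $Ch^{-d-1}\le Cn^2$. The set therefore contains a deterministic net of at most $Cn^C$ points such that every value of $T-f$ on the set is within $\epsilon$ of its value at a net point. Apply Lemma 4 at each net point and for each $n$. The total exceptional probability is at most $CN^Ce^{-cak}$. Thus typically $\Delta_n\le4\epsilon$, and (20) holds for test kernels.

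*Part 3.* Typically,

$$g_\alpha(x;(0,\infty))\le C,\tag{22}$$

with no upper restriction on $\alpha$. For $\alpha\ge1/4$ this follows from Lemmas 1 and 3. For $\alpha<1/4$, in the notation of Part 1, the left side is at most $2^db^{-d}\mu_n(B(x,2b))$, and Lemma 2 applies.

Like Devroye and Penrod, we now approximate the kernel by simpler ones. Put $\Psi(s)=\sup_{\|u\|\ge s}K(u)$. By (2), $\sum_{j\ge0}2^{jd}\Psi(2^j)<\infty$. Given $\gamma>0$, choose $l\ge0$ with $\sum_{j\ge l}2^{(j+1)d}\Psi(2^j)\le\gamma$. The restriction of $K$ to $B(0,2^l)$ is Riemann integrable. So there are nonnegative, compactly supported Lipschitz functions $G^\pm$ with $|\int G^\pm-1|\le C\gamma$ and

$$G^-(u)\le K(u)\le G^+(u)+\sum_{j\ge l}\Psi(2^j)I_{\|u\|\le2^{j+1}}\qquad\text{for all }u.$$

By (22), applied with the multipliers $2^{j+1}\alpha$, the series typically contributes at most $C\gamma$ to (1). Each $G^\pm$ is a multiple of $G_R$ for some test kernel $G$ and some $R\ge1$. Parts 1 and 2, with multiplier $R\alpha$, give (20) for $G^\pm$, with $f\int G^\pm$ in place of $f$. Since $\gamma$ is arbitrary, (20) holds for $K$.

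*Part 4.* For $\beta\ge1$, $p=\log_2(1+\beta)$ and $t\ge0$,

$$\left(\frac{1+t}{1+\beta t}\right)^k\le\left(\frac2{1+\beta}\right)^k+(1+t)^{-k(p-1)}.\tag{23}$$

For $t\ge1$ the first term suffices. For $t\le1$ the second does, since $(1+t)^p\le1+\beta t$ by convexity.

For each $k\le2N$, apply (20) with $a=t_k/\delta$, where $t_k=(N/q)^{1/k}-1$. Note that $kt_k\ge\log(N/q)$. Put $\beta=c/\delta$, with $c$ from (9). By (23), the exceptional probabilities sum to at most

$$Cq\sum_{k\ge1}\left(\frac2{1+\beta}\right)^k+2CNq\left(\frac qN\right)^{p-1}+2CN^{C+1}\left(\frac qN\right)^\beta.$$

If $\delta$ is small, this is at most $q$ for all $N\ge2$ and $q<1$. The upper bound in (3) then also ensures that $\alpha h$ is as small as (20) requires. This proves the first assertion. For (4), take $N=n$ and $q=n(1+\delta\alpha^d)^{-k}$ when this is less than one. Q.E.D.

*Proof of Theorem 2.* We prove (A) in Part 1, and (B) and (C) in Parts 2 and 3.

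*Part 1.* Suppose that $\limsup k/n=1$. Choose $n_j\uparrow\infty$ such that $1-k/n\le4^{-j}$ at $n=n_j$. Necessarily $n_j\ge4^j$. Let $f(x)=\sum_{j\ge1}2^{-j}G(x-x_j)$, where $G$ is a test kernel and $\|x_j-x_l\|\ge2+j/\alpha_{n_j}$ whenever $l\ne j$. This density is uniformly continuous.

At $n=n_j$, with probability tending to one, $B(x_j,1)$ contains between $2^{-j-1}n$ and $n/2$ points. Then both this ball and its complement contain at most $k$ points, so $\alpha H_i\ge j$ for all $i$. Hence $\sup f_n\le j^{-d}\sup K$, and $\Delta_n$ does not tend to zero in probability.

Suppose next that $\alpha^dk/n\ge c$ along a subsequence. Let $f$ be continuous with compact support $S$. Since $P(H_1\le r\mid X_1)\le nMvr^d/k$, there is a $b>0$ with $P(\alpha H_1\ge b\mid X_1)\ge1/2$ along the subsequence. Choose a unit vector $e$ and $t>0$ with $P(e\cdot Z<-t)>0$. Then

$$E\int_{S^c}f_n=P(X_1-\alpha H_1Z\notin S)\ge\tfrac12P(e\cdot Z<-t)\,P\left(e\cdot X_1>\max_{y\in S}e\cdot y-bt\right).$$

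The right side is a positive constant. As $\int_{S^c}f_n\le\min(1,|S|\Delta_n)$, convergence in probability fails.

*Part 2.* Assume (5), and let $f$ be uniformly continuous. By (4), condition (6) gives convergence in probability and (8) gives complete convergence.

Under (7), take $\delta$ from Theorem 1 and $N=2^j$, and let $q$ be the maximum of $q_n(\delta)$ over $N\le n<2N$. For these $n$,

$$(N/q)^{1/k_n}\le\{n/q_n(\delta)\}^{1/k_n}=1+\delta\alpha_n^d.$$

So for large $j$, all the triples $(n,k_n,\alpha_n)$ of the block satisfy (3). The Borel–Cantelli lemma gives almost sure convergence.

Let $t=n^{1/k}-1$. Since $q_n(\delta)\le1$ means $t\le\delta\alpha^d$, (6) implies $t/\alpha^d\to0$. Conversely, if $t/\alpha^d\to0$, then for every $\beta>1$ we eventually have $\delta\alpha^d\ge\beta t$. By (23), $q_n(\delta)\le2/(1+\beta)+n^{1-p}$, and (6) follows.

*Part 3.* If $f$ is not uniformly continuous, then either it does not vanish at infinity or it is discontinuous at some $x_0$. By (2), $f_n$ vanishes at infinity. Also, $f_n$ is almost surely continuous at $x_0$: given the differences $X_j-X_i$, which determine $H_i$, the vector $X_i$ has a density, so $(X_i-x_0)/(\alpha H_i)$ almost surely avoids the discontinuities of $K$. In either case, $\Delta_n$ almost surely exceeds a positive constant that does not depend on $n$.

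Now let $f$ be uniformly continuous, and fix $\delta>0$. Lemma 5 and the Cauchy–Schwarz inequality give

$$P(\Delta_n>\epsilon)\ge\frac1{4EY_n^2}\ge\frac{\epsilon p_n}8$$

for large $n$. This proves (C), with $\epsilon/8$ in place of $\epsilon$, and hence the necessity of (6) and (8).

Suppose that the series in (7) diverges. Pick a maximizing index in each block, and keep either the even or the odd blocks. We obtain indices with $n_{j+1}\ge2n_j$ and $\sum p_{n_j}=\infty$. The $Y_{n_j}$ depend on disjoint sets of observations, so they are independent. For large $l$ and $l'>l$, put

$$s=\sum_{j=l}^{l'}p_{n_j},\qquad Y=\frac1s\sum_{j=l}^{l'}p_{n_j}Y_{n_j},\qquad F=\bigcup_{j=l}^{l'}\{\Delta_{n_j}>\epsilon\}.$$

By (17), $E(YI_F)\ge1/2$ and $EY^2\le1+1/(\epsilon s)$. Apply the Cauchy–Schwarz inequality, and let first $l'$ and then $l$ tend to infinity. We find $P(\Delta_n>\epsilon\text{ infinitely often})\ge1/4$. Q.E.D.

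*Proof of Theorem 3.* By rescaling $K$, we may take $\alpha=1$. If $\sum_{j\ge0}2^{jd}\max_{[2^j,2^{j+1}]}L$ were finite, (2) would hold. So this series diverges, and it does so along some residue class of $j$ modulo $4$. Hence there are $u_j\ge4$ with $u_{j+1}\ge8u_j$ and

$$\sum_ju_j^dL(u_j)=\infty.\tag{24}$$

For a unit vector $e$, define $c_j$ by $c_j\int_{B(e,1/u_j)}\|y\|^{-d}dy=1$. The ratio $c_j/u_j^d$ lies between two positive constants depending only on $d$. Given $J$, take a continuous, compactly supported function $g$ with $0\le g\le C$ and

$$g(y)=c_j\|y\|^{-d}\qquad\text{for }u_j/2\le\|y\|\le3u_j,\quad j\le J.$$

These annuli are disjoint, and $C$ can be taken to depend only on $d$. Let $D_j=\{u_j\le\|y\|\le2u_j\}$. For $y\in D_j$, the ball $B(y,\|y\|/u_j)$ lies inside the $j$th annulus, and by scale invariance the integral of $g$ over it is exactly one.

Fix $l\ge1$, and put $b^d=2^lk/n$. Consider any density with $f(x_l+by)=2^{-l}g(y)$ on the support of $g$, where $x_l$ is a given point. Let $\nu_n$ put mass $1/k$ at each $(X_i-x_l)/b$, and let $\rho_n(y)=H(x_l+by)/b$. For subsets of the annuli, $\nu_n$ has mean measure $g(y)\,dy$ and variance $O(1/k)$. Since $\rho_n$ is Lipschitz with constant one, $\rho_n(y)\to\|y\|/u_j$ in probability, uniformly on $D_j$. By the continuity of $L$,

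$$f_n(x_l)=2^{-l}\int\rho_n(y)^{-d}L\left(\frac{\|y\|}{\rho_n(y)}\right)\nu_n(dy)\ge c\,2^{-l}\sum_{j\le J}u_j^dL(u_j)-o_P(1).$$

Here $c$ depends only on $d$. The error term is controlled by the counts in the annuli alone, so it is uniform over the densities considered.

By (24), we can choose first $J$ and then $n=n_l>n_{l-1}$ so that $P(f_n(x_l)>l)\ge1-1/l$ for all these densities. As $k/n\to0$, we can also arrange that the function $2^{-l}g((x-x_l)/b)$ is supported by $B(x_l,1)$ and has integral at most $2^{-l-1}$.

Take $x_l=3le$. Add these functions over $l$, and put the remaining mass on a multiple of a test kernel. The resulting density is continuous and vanishes at infinity, so it is bounded and uniformly continuous. For this density, $\Delta_{n_l}\to\infty$ in probability. Q.E.D.
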